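\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tdep}{\Theta_I^{\mathrm{dep}}}
\newcommand{\Tind}{\Theta_I^{\mathrm{ind}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}

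\begin{document}

\title{Differencing Is Locally Sharp in\\ Regular Fixed-Effects Moment Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies short panel models defined by finitely many moment restrictions that hold given the regressor path and an unrestricted individual effect. We show that, near the true parameter, the sharp identified set equals the solution set of the moment equalities from which the effect has been differenced out. The result requires bounded regressors, positive conditional densities, continuity and moment conditions, enough variation in the effect, and stability of the differenced moments under small perturbations. It holds with arbitrary serial dependence. It also holds when each individual's disturbances are known to be independent, with individual- and period-specific distributions, provided that the true effect and the likelihood ratios across its values are bounded. In such designs, no finite collection of linear quantile restrictions point identifies a slope or a loading, whatever the number of periods $T$. We also classify the scores $\psi$ for which a zero conditional mean of $\psi(U_t)$ identifies the slope of a linear model. With arbitrary dependence, only affine and exponential scores do so. With independence, at designs with continuous regressors and identically distributed disturbances that satisfy a nondegeneracy condition, the slope is point identified if and only if $\psi$ is an exponential polynomial of order at most $T$. At these designs, $L^p$ regression identifies the slope exactly when $p$ is an even integer and $T\ge p$.
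\end{abstract}

\newpage
\section{Introduction}

A short panel identifies the slope in
\begin{equation}
 Y_t=X_t'\beta+A+U_t,\qquad t=1,\ldots,T, \label{eq:linear}
\end{equation}
when the regressors vary over time and the disturbances have mean zero given the regressor path $X$ and the individual effect $A$. The argument is to subtract one period from another \citep{C84}. A quasi-difference does the same job for an exponential mean \citep{C92,W99}. In each case there is a function of the data and the parameter whose conditional mean is zero whatever the value of $A$.

Quantile restrictions offer no evident function of this kind, and fixed-effects quantile regression has mostly been studied with $T$ tending to infinity \citep{K04,KGM}. \citet{KTa} keep $T$ fixed and assume that zero is a conditional $\tau$-quantile of $U_t$ given $(X,A)$. They show that this restricts the slope even though nothing is differenced, because one latent number must serve as a quantile in every period. They characterize the sharp set by a coupling and by an infinite family of inequalities. In their examples, unbounded regressors give point identification, while bounded regressors with two-valued disturbances give a set.

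A basic question remains. With smooth disturbances and bounded regressors, can all of those inequalities together determine the slope, perhaps with the help of more periods, several quantiles, or independence over time? More generally, does a fixed-effects model contain information near the true parameter that differencing misses?

A simple exchange suggests the answer. Take two groups of individuals, with effects $a<a'$, and change the slope slightly, so that the first group has too much probability below its new period-1 threshold. It can give the second group some members just below that threshold and take an equal number just above it, with the same outcomes in the other periods. Everyone involved lies below the second group's threshold, so the second group's quantile does not move. The observed distribution does not move either. The same device fails for means, because whatever one group gains the other loses. That conservation law is the differenced moment condition. We show that laws of this kind are the only local obstacles to an exchange.

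The paper has three main results. All concern \emph{regular} designs, in which the regressors are bounded, the conditional densities are positive, and continuity and moment conditions hold. When independence over time is imposed, regularity also requires a bounded effect and bounded likelihood ratios across its values.

First, differencing is locally sharp (Theorem~\ref{thm:main}). Consider any finite system of moment restrictions given $(X,A)$. The system may be nonlinear and $A$ may be a vector. Suppose the design is regular, the effect varies enough, and no differenced moment is lost when the regressors or the parameter move slightly. Then a parameter value near the truth is in the sharp set if and only if it satisfies the differenced moment equalities. This holds under arbitrary serial dependence. It also holds when each individual's outcomes are known to be independent, in which case differencing may involve products across periods.

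Second, finitely many linear quantile restrictions do not give point identification (Theorem~\ref{thm:quantile}). In every regular design with nonzero loadings and an effect of infinite conditional support, the sharp set contains a neighborhood of the truth. This is so for every $T$, with or without independence. The result covers both the baseline model of \citet{KTa} and their factor-loading model. For a homoskedastic design with Gaussian regressors, it further implies that uniformly valid confidence sets cannot shrink faster than $(\log n)^{-1/2}$ in the sample size $n$.

Third, we determine which restrictions $E[\psi(U_t)\mid X,A]=0$ identify the slope in \eqref{eq:linear}, in regular designs where the conditional support of the effect contains an interval (Theorem~\ref{thm:score}). Under arbitrary dependence, $\psi$ must be affine or exponential. Under independence, the answer depends on the \emph{order} of $\psi$, which is the order of the simplest homogeneous linear differential equation with constant coefficients that $\psi$ solves. If $T$ is below the order, the sharp set contains a ball. Once $T$ reaches the order, a determinant removes the effect. It point identifies the slope when the regressors have a density and the true disturbances are identically distributed and nondegenerate in a sense given below. At such designs, least fourth powers needs exactly four periods, whereas no number of periods suffices for Huber's score or for an expectile other than the mean.

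The closest antecedents concern parametric discrete choice. \citet{C10} shows that, with two periods and bounded regressors, identification throughout the parameter space singles out the logit. \citet{J04} shows that identification fails unless the choice probabilities satisfy a hyperplane restriction for some value of the regressors. \citet{DDM} use determinants and exponential polynomials to go beyond the logit with three or more periods, and our determinant is an analogue of theirs. In those models the outcome distribution is a point in a finite-dimensional simplex. Here it is nonparametric, and the restrictions must be restored exactly at every value of the effect.

\citet{B12} and \citet{BDG} characterize moment functions that are free of the effect in likelihood models. The latter paper notes that the set they define can differ from the identified set; see also \citet{DGK}. \citet{L26} links point identification of a mean random coefficient to the existence of an unbiased estimator. For quantiles, \citet{R12} derives bounds from restrictions that do not condition on $A$. Point identification with fixed $T$ has been obtained from restrictions on entire distributions \citep{Can,P11,AB,KTb}, which are not finite systems of moments.

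Our equivalence is local. We do not calculate the radius of the neighborhood, and outside it inequalities such as those of \citet{KTa} remain essential. We do not treat feedback or propose estimators.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:outer} defines the outer set given by differencing. Section~\ref{sec:sharp} states the sharpness theorem. Sections~\ref{sec:quantile} and~\ref{sec:score} apply it to quantiles and to general scores. Its proof is in the appendix.

\section{Model and the identified set}\label{sec:model}

\subsection{Data and maintained restrictions}

We observe outcomes $Y=(Y_1,\ldots,Y_T)$ and a regressor path $X=(X_1,\ldots,X_T)$, $X_t\in\R^k$, with support $\cX$. The parameter $\theta$ and the effect $A$ lie in closed subsets $\Theta$ and $\cA$ of Euclidean spaces. Write $\omega=(x,\theta)$.

The residual $R(\theta)$ is a Borel function of $(Y,X,\theta)$. For each $\omega$ it maps the outcome space bijectively onto a product $\mathcal Z_1\times\cdots\times\mathcal Z_L$. The cases used below are $R(\theta)=Y$ and $R_t(b)=Y_t-X_t'b$. The components $R_1(\theta),\ldots,R_L(\theta)$ are called \emph{blocks}. Each $\mathcal Z_\ell$ is a closed subset of a Euclidean space and carries a measure $\nu_\ell$ that is finite on bounded sets, such as Lebesgue or counting measure. Let $\nu=\bigotimes_\ell\nu_\ell$. Functions that agree almost everywhere are identified. Block $\ell$ has a known Borel moment function $m_\ell(z;a,\omega)\in\R^{q_\ell}$.

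\begin{definition}[Sharp identified set]\label{def:sharp}
An admissible structure for $\theta$ is a law of $(Y,X,\xi)$, where the individual's type $\xi$ takes values in a standard Borel space and determines $A$, such that:
\begin{enumerate}[label=(\roman*)]
\item $(Y,X)$ has the observed law;
\item given $(X,\xi)$, the blocks $R_\ell(\theta)$ are independent and have densities with respect to $\nu_\ell$;
\item $E[m_\ell(R_\ell(\theta);A,X,\theta)\mid X,\xi]=0$ for $\ell=1,\ldots,L$.
\end{enumerate}
The sharp set $\Theta_I$ consists of the $\theta\in\Theta$ that have an admissible structure.
\end{definition}

With $L=1$ there is no independence requirement, and the moment vector can include restrictions that link different periods. A model stated period by period has two versions. Stacking all periods in one block leaves serial dependence unrestricted, and gives a set $\Tdep$. Making each period a block imposes independence, and gives $\Tind\subseteq\Tdep$.

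\begin{remark}[The meaning of independence]
Independence holds for each individual. Two individuals with the same $A$ may have different disturbance distributions, and these may change over time. The model in which one scalar accounts for all heterogeneity, as in \citet{AB}, is more restrictive.
\end{remark}

\subsection{Regular designs}

The data are generated by an admissible structure for $\theta_0$ with $\xi=A$. Further heterogeneity can be included as coordinates of $A$ that do not enter the moments. Let $\mu_x$ be the law of $A$ given $X=x$, and let $\cS$ be the support of $(X,A)$. The conditions on distributions below apply to the true structure only.

\begin{assumption}[Regular design]\label{as:reg}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\cX$ is compact and $x\mapsto\mu_x$ is weakly continuous.
\item For every $\theta$, given $(X,A)=(x,a)\in\cS$, the blocks of $R(\theta)$ are independent with Borel densities $f_\ell(z\mid a,\omega)$. These are bounded away from zero on bounded sets of their arguments.
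\item Each $m_\ell$ is bounded on bounded sets. If $(a_i,\omega_i)\to(a,\omega)$, then $m_\ell(z;a_i,\omega_i)\to m_\ell(z;a,\omega)$ for almost every $z$. At $\theta_0$ and every $(x,a)\in\cS$, the components of $m_\ell$ are linearly independent functions of $z$.
\item The integral $e_\ell(a,\omega)=\int m_\ell(z;a,\omega)f_\ell(z\mid a,\omega)\,d\nu_\ell$ converges absolutely and is continuous on $\cS\times\Theta$. With $\bar f_\ell(z\mid\omega)=\int f_\ell(z\mid a,\omega)\,\mu_x(da)$, the integral $\int|m_\ell(z;a,\omega')|^2\bar f_\ell(z\mid\omega)\,d\nu_\ell$ is bounded on bounded sets of $(a,\omega,\omega')$.
\item If $L\ge2$, then $\cS$ is bounded, and $f_\ell(z\mid a,\omega)/f_\ell(z\mid a',\omega)$ is bounded uniformly over $z$, over $(x,a),(x,a')\in\cS$, and over bounded sets of $\theta$.
\end{enumerate}
\end{assumption}

By (a), $(x,a)\in\cS$ whenever $a\in\supp\mu_x$. By (d), $e_\ell(a,x,\theta_0)=0$ everywhere on $\cS$. The observed density of $R(\theta)$ given $X=x$ is
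\[
 p_\omega(z)=\int\prod_{\ell=1}^L f_\ell(z_\ell\mid a,\omega)\,\mu_x(da).
\]

\begin{example}[A benchmark design]\label{ex:bench}
In \eqref{eq:linear}, let $X$ have a density and compact support. Let $A=\alpha(X)+A^*$, where $\alpha$ is continuous and $A^*$ is uniform on an interval and independent of $X$. Take $m_t=\psi(z_t-a)$, where $\psi$ is almost everywhere continuous, not almost everywhere constant, and of polynomial growth. Let the $U_t$ be i.i.d.\ logistic and independent of $(X,A)$, with $E\psi(U_t)=0$. The logistic log density is Lipschitz, so the design is regular for both $L=1$ and $L=T$. With $L=1$, it remains regular if $A^*$ and $(U_1,\ldots,U_T)$ are nondegenerate Gaussian instead. \hfill$\square$
\end{example}

\section{An outer set via differencing}\label{sec:outer}

\subsection{The differencing space}

Let $V_\ell(a,\omega)$ be the span of the components of $m_\ell(\cdot\,;a,\omega)$. Let $\cH_\ell$ be the span of all these spaces and of the bounded Borel functions on $\mathcal Z_\ell$. The algebraic tensor product $\cH=\bigotimes_\ell\cH_\ell$ consists of finite sums of products $\prod_\ell\varphi_\ell(z_\ell)$. Define
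\[
 \cI(a,\omega)=\operatorname{span}\Big\{\prod_\ell\varphi_\ell(z_\ell):\ \varphi_\ell\in\cH_\ell\text{ for all }\ell,\ \ \varphi_\ell\in V_\ell(a,\omega)\text{ for some }\ell\Big\}.
\]
These are the moment functions that would be available if the effect were known to equal $a$. When $L=1$, $\cI(a,\omega)$ is simply $V_1(a,\omega)$.

\begin{definition}[Differencing]
The differencing space is $\cD(\omega)=\bigcap_{a\in\cA}\cI(a,\omega)$. The set defined by differencing is
\[
 \Theta_D=\Big\{\theta\in\Theta:\text{ for almost every }x,\ \int\phi\,p_{x,\theta}\,d\nu=0\text{ for all }\phi\in\cD(x,\theta)\Big\}.
\]
\end{definition}

The space $\cD(\omega)$ depends on the model and not on the data. In the linear mean model with one block, it consists of the contrasts $\sum_t\kappa_tz_t$ with $\sum_t\kappa_t=0$.

\begin{proposition}[Differenced moments are necessary]\label{prop:outer}
In a regular design, $\Theta_I\subseteq\Theta_D$.
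\end{proposition}

\begin{proof}
Every element of $\cH$ is integrable against $p_\omega$. This follows from Assumption~\ref{as:reg}(d) and, if $L\ge2$, from the bound $p_\omega\le C\prod_\ell\bar f_\ell$ implied by (e).

Let $\theta\in\Theta_I$. For almost every $x$, $p_\omega$ is a mixture over types of product densities $\prod_\ell g_\ell$, where each $g_\ell$ annihilates $V_\ell(a,\omega)$ at the type's effect $a$. Fix such an $x$, and write $\phi\in\cD(\omega)$ as a finite sum of products. For almost every type, the factors are integrable against the corresponding $g_\ell$. Extend integration against $g_\ell$ to a linear functional on all of $\cH_\ell$. The tensor product of these functionals vanishes on $\cI(a,\omega)$, and its value at $\phi$ is $\int\phi\prod_\ell g_\ell\,d\nu$. That integral is therefore zero. Now average over types.
\end{proof}

\subsection{Finitely many effect values suffice}

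Fix $\omega$ and suppress it. For $F\subseteq\cA$, write $\cD_F=\bigcap_{a\in F}\cI(a)$. These spaces can be infinite-dimensional when $L\ge2$, so the next statement needs an argument.

\begin{lemma}[Finite reduction]\label{lem:finite}
Every nonempty $S\subseteq\cA$ has a finite nonempty subset $F$ with $\cD_F=\cD_S$.
\end{lemma}

\begin{proof}
It is enough to find a finite nonempty $F\subseteq S$ such that $\cD_F/\cD_S$ is finite-dimensional. Points of $S$ can then be added one at a time until the dimension is zero. If $L=1$, any single point will do.

Proceed by induction on $L$, and use the superscript $-\ell$ for the model with block $\ell$ deleted. Choose a finite nonempty $F$ with $\cD_F^{-\ell}=\cD_S^{-\ell}$ for every $\ell$. Let $P_\ell$ be a projection of $\cH_\ell$ onto $W_\ell=\sum_{a\in F}V_\ell(a)$, acting on the $\ell$th factor of $\cH$. Take $\phi\in\cD_F$. For $a\in F$, the map $I-P_\ell$ annihilates $V_\ell(a)$, so $(I-P_\ell)\phi\in\cH_\ell\otimes\cI^{-\ell}(a)$. Intersecting over $F$ gives
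\[
 (I-P_\ell)\phi\in\cH_\ell\otimes\cD_F^{-\ell}=\cH_\ell\otimes\cD_S^{-\ell}\subseteq\cD_S.
\]
In particular, $P_\ell\phi\in\cD_F$. Repeating the step for each block shows that $\phi-P_1\cdots P_L\phi\in\cD_S$. Since $P_1\cdots P_L\phi$ lies in the finite-dimensional space $\bigotimes_\ell W_\ell$, the quotient is finite-dimensional.
\end{proof}

\begin{proposition}[A counting criterion]\label{prop:count}
Suppose $F=\{a_0,\ldots,a_L\}$ and that $V_\ell(a_0)+\cdots+V_\ell(a_L)$ is a direct sum for every $\ell$. Then $\cD_F=\{0\}$.
\end{proposition}

\begin{proof}
Choose a basis of each $\cH_\ell$ that contains a basis of every $V_\ell(a_j)$, and give the latter elements the label $j$. Products of basis elements form a basis of $\cH$. The space $\cI(a_j)$ is spanned by the products having a factor labeled $j$. Hence $\cD_F$ is spanned by the products that carry all $L+1$ labels. There are none, because a product has only $L$ factors.
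\end{proof}

\section{Local sharpness of differencing}\label{sec:sharp}

\begin{assumption}[Variation and stability]\label{as:stab}
For every $x_0\in\cX$, with $\omega_0=(x_0,\theta_0)$:
\begin{enumerate}[label=(\alph*)]
\item $\bigcap_{a\in\supp\mu_{x_0}}\cI(a,\omega_0)=\cD(\omega_0)$;
\item either $\cD(\omega)\supseteq\cD(\omega_0)$ for all $\omega$ near $\omega_0$, or $L=1$ and $\dim\cD(\omega)\ge\dim\cD(\omega_0)$ for all $\omega$ near $\omega_0$.
\end{enumerate}
\end{assumption}

Part (a) holds if the effect has full conditional support. Part (b) holds if the moment functions depend on $\omega$ only through the residual. Both parts hold if the intersection in (a) is $\{0\}$.

\begin{theorem}[Differencing is locally sharp]\label{thm:main}
Under Assumptions~\ref{as:reg} and~\ref{as:stab}, there is $\delta>0$ such that, for every $\theta\in\Theta$ with $|\theta-\theta_0|<\delta$,
\[
 \theta\in\Theta_I\quad\Longleftrightarrow\quad\theta\in\Theta_D.
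\]
If $\cD(x,\theta_0)=\{0\}$ for every $x\in\cX$, then $\delta$ can be chosen so that every such $\theta$ belongs to $\Theta_I$.
\end{theorem}

In particular, $\theta_0$ is locally identified by the model if and only if it is locally identified by the differenced moments. The structures constructed in the proof reproduce the observed law exactly.

\paragraph{The idea of the proof.}
At a nearby $\theta$, adjust each individual's densities so that they satisfy the new restrictions. The adjusted mixture misses the observed density by a signed function $B$. If $\theta\in\Theta_D$, then $B$ annihilates $\cD(\omega)$. By Lemma~\ref{lem:finite}, $\cD(\omega)$ is an intersection of finitely many spaces $\cI(a_j,\omega)$. This lets us split $B$ into pieces, the $j$th of which annihilates $\cI(a_j,\omega)$. Individuals with effect $a_j$ can take on that piece without violating their restrictions.

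Three things remain to be arranged. The pieces must be uniformly small, the densities must stay positive, and the blocks must stay independent. For the last we use the standard averaging identity
\begin{equation}
 \bigotimes_\ell g_\ell+\bigotimes_\ell h_\ell
 =2^{1-L}\sum_{\sigma\in\{-1,1\}^L:\ \prod_\ell\sigma_\ell=1}\ \bigotimes_\ell(g_\ell+\sigma_\ell h_\ell).\label{eq:signs}
\end{equation}
It holds because the product of any nonempty proper subset of the signs averages to zero. It turns a small signed product into additional heterogeneity among individuals with independent outcomes. Appendix~\ref{app} gives the details.

\begin{remark}[The role of stability]
Suppose $T=2$ and $E[Y_t\mid X,A]=\Phi(X_t'\beta+A)$, where $\Phi$ is the normal distribution function. Then $y_2-y_1\in\cD(x,\beta)$ exactly when $(x_2-x_1)'\beta=0$. With continuous regressors and $\beta\ne0$, these paths have probability zero and do not restrict $\Theta_D$. Yet paths close to them can identify the direction of $\beta$, by the sign argument of \citet{M87}. Assumption~\ref{as:stab}(b) excludes this source of identification.
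\end{remark}

\section{Quantile restrictions}\label{sec:quantile}

\subsection{Bounded regressors}

Fix $0<\tau_1<\cdots<\tau_J<1$, let $\cA=\R$, and consider
\begin{equation}
 P\{Y_t\le c_j+X_t'b_j+\rho_jA\mid X,\xi\}=\tau_j,\qquad j\le J,\quad t\le T.\label{eq:quant}
\end{equation}
The parameter $\theta$ collects the $(c_j,b_j,\rho_j)$, and $\Theta$ may incorporate any normalization. The baseline model of \citet{KTa} has $J=1$, $c_1=0$ and $\rho_1=1$. Their loading model has $J=2$. By iterated expectations, a structure that is admissible here satisfies their restrictions. Their sharp sets therefore contain ours.

\begin{theorem}[Failure of point identification]\label{thm:quantile}
Suppose that $\cX$ is compact, $x\mapsto\mu_x$ is weakly continuous, every $\mu_x$ has infinite support, and the true loadings are nonzero. Let $T$ and $J$ be any positive integers.
\begin{enumerate}[label=(\roman*)]
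\item If the density of $Y$ given $(X,A)$ is positive and continuous on $\R^T\times\cS$, then $\Tdep$ contains every $\theta\in\Theta$ near $\theta_0$.
\item If the $Y_t$ are independent given $(X,A)$, their densities are positive and continuous on $\R\times\cS$, and Assumption~\ref{as:reg}(e) holds, then $\Tind$ contains every $\theta\in\Theta$ near $\theta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $R(\theta)=Y$ and the bounded moment functions $\one\{y_t\le c_j+x_t'b_j+\rho_ja\}-\tau_j$. Their conditional means are continuous, by Scheff\'e's lemma and dominated convergence. At $\theta_0$ and $(x,a)\in\cS$, the $J$ thresholds in a period are distinct, since the probabilities below them differ. Step functions with distinct jump points are linearly independent. The design is therefore regular.

Fix $x$. Choose $a_0,\ldots,a_T\in\supp\mu_x$ successively, so that in each period all $J(T+1)$ true thresholds are distinct. This is possible because each earlier choice excludes only finitely many values. Proposition~\ref{prop:count} shows that the intersection in Assumption~\ref{as:stab}(a) is $\{0\}$ when $L=T$. It is then $\{0\}$ when $L=1$ as well, since the spaces $\cI(a,\omega)$ are smaller. Apply Theorem~\ref{thm:main}.
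\end{proof}

\begin{example}[Adding a mean restriction]
One might hope to learn enough about $A$ from a mean equation. Allow arbitrary dependence, and impose both
\[
 E[Y_t\mid X,\xi]=X_t'\gamma+A\qquad\text{and}\qquad P\{Y_t\le c+X_t'b+A\mid X,\xi\}=\tau.
\]
A function in $\cI(a,\omega)\cap\cI(a',\omega)$, with $a\ne a'$, can have no jumps. It must therefore equal $\sum_t\kappa_t(y_t-x_t'\gamma)$ with $\sum_t\kappa_t=0$. Thus $\dim\cD(\omega)=T-1$ everywhere, and Assumption~\ref{as:stab} holds if no $\mu_x$ is degenerate. In a regular design, Theorem~\ref{thm:main} shows that $(c,b,\gamma_0)\in\Theta_I$ for all $(c,b)$ near their true values. \hfill$\square$
\end{example}

\begin{example}[Why likelihood ratios are bounded under independence]
Take \eqref{eq:linear} with $T=3$ and one quantile restriction. Let $X$, $A$ and the $U_t$ be independent, with $A$ uniform on $[0,1]$. Let the $U_t$ have a common normal distribution function $F$ with $F(0)=\tau$. Suppose $b=\beta+d\in\Tind$. In a structure for $b$, the numbers $P\{R_t(b)\le v\mid X,\xi\}-\tau$, $t=1,2$, never have opposite signs. Independence then gives, for all $v$ and $c$,
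\[
 E\big[(\one\{R_1(b)\le v\}-\tau)(\one\{R_2(b)\le v\}-\tau)\ \big|\ X,\ R_3(b)>c\big]\ge0.
\]
Evaluate this observable quantity in the true structure. As $c\to\infty$, the conditional law of $A$ concentrates at one. Hence
\[
 \{F(v-1+X_1'd)-\tau\}\{F(v-1+X_2'd)-\tau\}\ge0\quad\text{for all }v,
\]
which forces $(X_2-X_1)'d=0$. The likelihood-ratio bound in Assumption~\ref{as:reg}(e) therefore cannot be dropped. The same inequality, without the third period, applies when $A$ is a function of $X$. So Assumption~\ref{as:stab}(a) cannot be dropped either. \hfill$\square$
\end{example}

\subsection{Unbounded regressors}

Unbounded regressors can restore point identification, as \citet{KTa} show. In the following design, any information against nearby slopes comes entirely from extreme paths.

\begin{corollary}[Identification at infinity is slow]
In \eqref{eq:linear} with one quantile restriction and arbitrary dependence, let $A=\alpha(X)+A^*$, where $(A^*,U)$ is independent of $X$. Suppose $A^*$ has infinite support and $U$ has a positive, jointly continuous density given $A^*$. There is $c>0$ such that every $b$ is admissible for some law of $(Y,X)$ whose total variation distance from the observed law is at most
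\[
 P\{\max_t|X_t'(b-\beta)|>c\}.
\]
Suppose also that $X$ is Gaussian. Let $\mathcal C_n$ be a confidence set based on $n$ independent individuals that covers the slope with probability at least $1-\alpha_0$ under every structure in the model. Then, for some $c'>0$,
\[
 \liminf_nP(b_n\in\mathcal C_n)\ge1-\alpha_0\quad\text{whenever}\quad|b_n-\beta|\le c'(\log n)^{-1/2}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:quantile}(i) to the outcomes $A^*+U_t$, with period dummies as regressors and true coefficient zero. It gives $c>0$ such that $(A^*+U_t-v_t)_{t\le T}$ admits a common latent $\tau$-quantile whenever $\max_t|v_t|\le c$. The construction in Appendix~\ref{app} is Borel in $v$. On paths where $v_t=X_t'(b-\beta)$ obeys this bound, use that structure with the effect shifted by $\alpha(X)$. It reproduces the observed conditional law. On the other paths, set $Y_t=X_t'b+A^*+U_t$. This proves the first claim.

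The distance between the laws of $n$ observations is at most $n$ times the displayed probability. For Gaussian $X$ and small $c'$, this tends to zero along $b_n$.
\end{proof}

\section{Scores, $T$, and point identification}\label{sec:score}

Return to \eqref{eq:linear} with $T\ge2$, $\Theta=\R^k$, $\cA=\R$, and
\[
 E[\psi(U_t)\mid X,\xi]=0,\qquad t=1,\ldots,T.
\]
The Borel score $\psi:\R\to\R$ is locally bounded, almost everywhere continuous, and not almost everywhere constant. We take $R_t(b)=Y_t-X_t'b$ and $m_t=\psi_a(z_t)$, where $\psi_a=\psi(\cdot-a)$. Assumption~\ref{as:stab}(b) then holds automatically.

\subsection{The order of a score}

Let $\ord\psi$ be the least order of a homogeneous linear differential equation with constant coefficients that $\psi$ satisfies in the sense of distributions. Set $\ord\psi=\infty$ if there is none. If $\ord\psi=r<\infty$, then $\psi$ agrees almost everywhere with an element of the $r$-dimensional solution space $W$. This space consists of real combinations of the functions $u^je^{\lambda u}$, where $\lambda$ is a characteristic root and $j$ is less than its multiplicity. We then call $\psi$ an exponential polynomial of order $r$. The next fact is a local form of a classical result \citep{AK}.

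\begin{lemma}[Translates of a score]\label{lem:order}
For every nonempty open interval $O$, the span of $\{\psi_a:a\in O\}$ has dimension $\ord\psi$. It equals $W$ when the order is finite.
\end{lemma}

\begin{proof}
Translates solve the same equation, so the dimension is at most the order. If the span has finite dimension $s$, it is closed in the space of distributions. It then contains every derivative of $\psi_a$ with respect to $a\in O$. Hence $\psi,\psi',\ldots,\psi^{(s)}$ are linearly dependent, and $\ord\psi\le s$.
\end{proof}

For a basis $w_1,\ldots,w_r$ of $W$, define
\[
 \Delta(z_1,\ldots,z_r)=\det[w_i(z_t)]_{i,t\le r}.
\]
This is a real-analytic function that is not identically zero. A change of basis multiplies it by a nonzero constant.

\subsection{The classification}

\begin{theorem}[Scores that identify the slope]\label{thm:score}
Suppose the support of every $\mu_x$ contains an open interval.
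\begin{enumerate}[label=(\roman*)]
\item Let the design be regular with $L=1$, and suppose that $X_1'd=\cdots=X_T'd$ almost surely only for $d=0$. If $\psi(u)$ equals $c_1+c_2u$ or $c_1+c_2e^{\lambda u}$ almost everywhere, then $\Tdep=\{\beta\}$. For every other score, $\Tdep$ contains a ball around $\beta$.
\item Let the design be regular with $L=T$. If $T<\ord\psi$, then $\Tind$ contains a ball around $\beta$.
\item Let the design be regular with $L=T$, and let $T\ge r=\ord\psi$. Then $\Tind$ and $\Theta_D$ coincide near $\beta$, and every $b\in\Tind$ satisfies
\begin{equation}
 E[\Delta(R_1(b),\ldots,R_r(b))\mid X]=0.\label{eq:det}
\end{equation}
Suppose further that $X$ has a density on $\R^{kT}$, that the true $U_t$ are identically distributed given $(X,A)$, and that $E[e^{\lambda U_1}\mid X,A]\ne0$ almost surely for each nonreal characteristic root $\lambda$. Then $\Tind=\{\beta\}$.
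\end{enumerate}
\end{theorem}

Identical distribution in part (iii) is a property of the true design. It is not imposed on competing structures. The condition on nonreal roots is vacuous for polynomial scores.

\begin{proof}
(i) For an affine or exponential score, $\psi(z_s)-\psi(z_t)$ is a multiple of $\psi_a(z_s)-\psi_a(z_t)$ for every $a$. It therefore belongs to $\cD$. Let $b=\beta+d\in\Theta_D$. In the affine case, the resulting moment gives $(X_s-X_t)'d=0$. In the exponential case,
\[
 E[e^{\lambda R_t(b)}\mid X]=e^{-\lambda X_t'd}\,E[e^{\lambda R_t(\beta)}\mid X].
\]
The last factor is positive, finite and the same for all $t$, so again $(X_s-X_t)'d=0$. Thus $d=0$.

Conversely, suppose $\phi\ne0$ belongs to $\cI(a)$ for all $a$ in an open interval. Then $\phi=\sum_t\phi_t(z_t)$, where the summands are unique up to constants and some $\phi_t$ is nonconstant. For all these $a$, the function $\phi_t(\cdot+a)$ lies in $Z=\operatorname{span}\{1,\psi\}$. Differentiating in $a$ shows that $Z$ contains a nonconstant function together with its derivative. Since $Z$ is two-dimensional, it is closed under differentiation. Hence $\psi'=c+\lambda\psi$, and $\psi$ is affine or exponential. For any other score, the intersection in Assumption~\ref{as:stab}(a) is $\{0\}$, and Theorem~\ref{thm:main} applies.

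(ii) By Lemma~\ref{lem:order}, $\supp\mu_x$ contains $T+1$ points whose translates $\psi_a$ are linearly independent. Apply Proposition~\ref{prop:count} and Theorem~\ref{thm:main}.

(iii) We first check Assumption~\ref{as:stab}(a). The linear map $\varphi\mapsto\varphi\wedge\psi_a$ has kernel $V_t(a)$, so the tensor product of $T$ copies of it has kernel $\cI(a)$. The coordinates of $\psi_a$ in $W$ are real-analytic in $a$. The image of a fixed $\phi\in\cH$ therefore lies in a fixed finite-dimensional space and is real-analytic in $a$. If it vanishes on an interval, it vanishes on $\R$. Theorem~\ref{thm:main} now gives the local equality.

For any $a$, choose a basis of $W$ with $w_1=\psi_a$. Expanding the determinant along its first row shows that $\Delta\in\cI(a)$. Hence $\Delta\in\cD$, and \eqref{eq:det} follows from Proposition~\ref{prop:outer}.

Under the further conditions, define a linear map $\Gamma=\Gamma(X,A)$ on $W$ by
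\[
 (\Gamma w)(v)=E[w(v+A+U_1)\mid X,A].
\]
The expectation is finite by Lemma~\ref{lem:order} and Assumption~\ref{as:reg}(d)--(e). In the basis $v^je^{\lambda v}$, this map is triangular with diagonal entries $E[e^{\lambda(A+U_1)}\mid X,A]$. The entries for real roots are positive. The others are nonzero and occur in conjugate pairs. Thus $\det\Gamma>0$.

Put $v_t=X_t'(\beta-b)$. The columns of the determinant are independent given $(X,A)$, so
\[
 E[\Delta(R_1(b),\ldots,R_r(b))\mid X,A]=\det[(\Gamma w_i)(v_t)]=\det\Gamma\cdot\Delta(v_1,\ldots,v_r).
\]
If $b\ne\beta$, then $(v_1,\ldots,v_r)$ has a density, so $\Delta(v_1,\ldots,v_r)\ne0$ almost surely. Taking expectations given $X$ shows that \eqref{eq:det} fails.
\end{proof}

\begin{example}[$L^p$ regression]
Let $\psi(u)=|u|^{p-1}\operatorname{sgn}(u)$ with $p\ge1$. If $p$ is an even integer, the order is $p$. Otherwise $\psi$ is not analytic at zero, and the order is infinite. In the logistic design of Example~\ref{ex:bench},
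\[
 \Tdep=\{\beta\}\iff p=2,\qquad\quad
 \Tind=\{\beta\}\iff p\text{ is an even integer and }T\ge p.
\]
For even $p$, $\Delta$ is the Vandermonde determinant, and \eqref{eq:det} reads
\[
 E\Big[\prod_{1\le s<t\le p}\{Y_t-Y_s-(X_t-X_s)'b\}\ \Big|\ X\Big]=0.
\]
The model implies this equation even when the disturbance distributions differ across periods and individuals. \hfill$\square$
\end{example}

Under the conditions of Theorem~\ref{thm:score}, including the further conditions in part (iii), the panel lengths that give point identification are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Score & Order & Arbitrary dependence & Independence\\
\midrule
$u$, or $e^{\lambda u}-1$ with $\lambda\neq0$ & 2 & $T\ge2$ & $T\ge2$\\
$\sin u$ & 2 & none & $T\ge2$\\
$u^3$ & 4 & none & $T\ge4$\\
$u^5$ & 6 & none & $T\ge6$\\
Expectile other than the mean & $\infty$ & none & none\\
Bounded and monotone & $\infty$ & none & none\\
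\bottomrule
\end{tabular}
\end{center}
The last row includes quantile scores, their monotone smoothings, and Huber's score. Their order is infinite because a bounded exponential polynomial is almost periodic, and so cannot be monotone unless it is constant.

\section{Conclusion}

For models with finitely many moment restrictions, and under the regularity, variation and stability conditions of this paper, local identification in a short panel reduces to a calculation. One intersects, over values of the effect, the spaces of moment functions that would be valid if the effect were known. The equalities that survive describe the sharp set near the truth. For linear quantile restrictions none survive, whatever the panel length and whether or not the disturbances are independent. In these designs, point identification of a quantile slope requires assumptions of a different kind, such as restrictions on entire distributions. Without them, the appropriate object is a set, such as the one characterized by \citet{KTa}.

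\appendix
\section{Proof of the local sharpness theorem}\label{app}

By Proposition~\ref{prop:outer}, it remains to construct an admissible structure for each $\theta\in\Theta_D$ near $\theta_0$. The construction has seven steps.

\medskip\noindent\emph{Step 1: weights and projections.}
For an integer $i\ge1$, consider arguments with $|z|,|a|,|\theta|\le i$. Let $M_{\ell i}$ be one plus the supremum of $|m_\ell|$ over these arguments. Let $c_{\ell i}$ be the smaller of one and the infimum of $f_\ell$ over those with $(x,a)\in\cS$. Each is set to one if there are no such arguments. On the shell $Z_{\ell i}=\{z\in\mathcal Z_\ell:i-1\le|z|<i\}$, put
\[
 M_\ell(z)=M_{\ell i},\qquad
 \chi_\ell(z)=\frac{2^{-i}c_{\ell i}}{M_{\ell i}^2\{1+\nu_\ell(Z_{\ell i})\}}.
\]
Then $\chi_\ell>0$ and
\begin{equation}
 \int M_\ell^2\chi_\ell\,d\nu_\ell\le1,\qquad |m_\ell|\le CM_\ell,\qquad M_\ell\chi_\ell\le Cf_\ell,\label{eq:weights}
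\end{equation}
where $C$ depends only on a bound for $(a,\theta)$. The last inequality applies for $(x,a)\in\cS$.

Give $\cH_\ell$ the inner product of $L^2(\chi_\ell\,d\nu_\ell)$, and give $\cH$ the product inner product. By dominated convergence, $m_\ell(\cdot\,;a,\omega)$ is continuous in $(a,\omega)$ in this norm. Let $\Sigma_\ell(a,\omega)=\int m_\ell m_\ell'\chi_\ell\,d\nu_\ell$. Where this matrix is nonsingular, define
\[
 \Pi_\ell(a)\varphi=m_\ell'\Sigma_\ell^{-1}\int m_\ell\,\varphi\,\chi_\ell\,d\nu_\ell,\qquad
 \Pi_\ell^*(a)h=\chi_\ell\,m_\ell'\Sigma_\ell^{-1}\int m_\ell\,h\,d\nu_\ell.
\]
The first operator is the orthogonal projection onto $V_\ell(a,\omega)$, and it is continuous in $(a,\omega)$ in operator norm. The second acts on signed densities against which every element of $\cH_\ell$ is integrable. They satisfy
\begin{equation}
 \int(\Pi_\ell\varphi)\,h\,d\nu_\ell=\int\varphi\,(\Pi_\ell^*h)\,d\nu_\ell,\qquad
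 \int m_\ell\,(h-\Pi_\ell^*h)\,d\nu_\ell=0.\label{eq:adjoint}
\end{equation}
Put $Q(a)=\bigotimes_\ell\{I-\Pi_\ell(a)\}$ and $Q^*(a)=\bigotimes_\ell\{I-\Pi_\ell^*(a)\}$, where the $\ell$th factor acts on the variable $z_\ell$. Then $Q(a)$ is an orthogonal projection on $\cH$ with kernel $\cI(a,\omega)$.

\medskip\noindent\emph{Step 2: a uniform inverse.}
Fix $x_0\in\cX$ and let $\omega_0=(x_0,\theta_0)$. By Lemma~\ref{lem:finite} and Assumption~\ref{as:stab}(a), there are $a_1^0,\ldots,a_N^0\in\supp\mu_{x_0}$ with $\bigcap_j\cI(a_j^0,\omega_0)=\cD(\omega_0)$. For $\omega$ near $\omega_0$ and $\mathbf a=(a_1,\ldots,a_N)$ near $(a_1^0,\ldots,a_N^0)$, define
\[
 G=\sum_{j=1}^NQ(a_j).
\]
This operator is symmetric, $0\le G\le NI$, and $\ker G=\bigcap_j\cI(a_j,\omega)\supseteq\cD(\omega)$.

Let $W_\ell=\sum_jV_\ell(a_j,\omega)$. Consider the operators on $\cH_\ell$ of the form $cI+H$, where $H$ maps $W_\ell$ into itself and vanishes on $W_\ell^\perp$. They form an algebra of dimension at most $1+(Nq_\ell)^2$. Since $G$ lies in the tensor product of these algebras, it satisfies a polynomial equation of degree at most $N_0=\prod_\ell\{1+(Nq_\ell)^2\}$. Hence $G$ has at most $N_0$ distinct eigenvalues. Its spectral projections are polynomials in $G$, so $\cH$ is the orthogonal sum of its eigenspaces.

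Let $G_0$ be the operator at the base point. Choose $\kappa\in(0,1)$ so that its nonzero eigenvalues are at least $2\kappa$. Choose a bounded product neighborhood $\mathcal N$ of $\omega_0$, and bounded open neighborhoods $O_j$ of $a_j^0$, on which $\|G-G_0\|\le\kappa$ and the $\Sigma_\ell^{-1}$ are bounded. Let $\mathcal E$ be the sum of the eigenspaces of $G$ with eigenvalues below $\kappa$. On $\cD(\omega_0)^\perp$ we have $\langle G\phi,\phi\rangle\ge\kappa\|\phi\|^2$. Therefore
\[
 \cD(\omega)\subseteq\ker G\subseteq\mathcal E,\qquad \mathcal E\cap\cD(\omega_0)^\perp=\{0\},\qquad \cH=\cD(\omega_0)\oplus\cD(\omega_0)^\perp.
\]
Shrink $\mathcal N$ so that Assumption~\ref{as:stab}(b) applies on it. In its first case, these relations give $\mathcal E=\cD(\omega)=\cD(\omega_0)$. In its second case, they give $\dim\mathcal E\le\dim\cD(\omega_0)\le\dim\cD(\omega)$, and so $\mathcal E=\cD(\omega)$. In both cases $\ker G=\cD(\omega)$, and all nonzero eigenvalues lie in $[\kappa,N]$.

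Let $\Lambda$ consist of the nonzero eigenvalues together with the number $N$. Define a polynomial $\pi$ by
\[
 1-s\,\pi(s)=\prod_{\lambda\in\Lambda}(1-s/\lambda).
\]
Its degree is at most $N_0$, its coefficients are uniformly bounded, and $\pi(N)=1/N$. The coefficients are Borel in $(\omega,\mathbf a)$, because the finite spectrum of $G$ varies continuously in the Hausdorff metric. By construction,
\begin{equation}
 \{I-\pi(G)G\}\,\cH\subseteq\cD(\omega).\label{eq:inverse}
\end{equation}

By weak continuity, we can shrink $\mathcal N$ and find $\epsilon>0$ such that $\mu_x(O_j)\ge N\epsilon$ on $\mathcal N$ for every $j$. Let $\mu_{xj}=\mu_x(\cdot\mid O_j)$. Then $\tilde\mu_x=\mu_x-\epsilon\sum_j\mu_{xj}$ is a nonnegative measure.

\medskip\noindent\emph{Step 3: restoring the restrictions.}
Let $K$ be a closed ball that contains every $O_j$. If $L\ge2$, let it contain the support of $A$. Let $\eta\in(0,1/2)$. The final choices of $K$ and $\eta$ are made below.

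On the compact set $\cS\cap(\cX\times K)$, at $\theta_0$, each $e_\ell$ vanishes and each $\Sigma_\ell$ is nonsingular. Write $f_\ell^a=f_\ell(\cdot\mid a,\omega)$ and $u_\ell^a=\chi_\ell m_\ell'\Sigma_\ell^{-1}e_\ell(a,\omega)$. By continuity and \eqref{eq:weights}, there is $\delta>0$ such that, on this compact set,
\begin{equation}
 |u_\ell^a|\le\eta\min\{M_\ell\chi_\ell,\ f_\ell^a\}\qquad\text{whenever }|\theta-\theta_0|<\delta.\label{eq:small}
\end{equation}
The function $g_\ell^a=f_\ell^a-u_\ell^a$ lies between $f_\ell^a/2$ and $3f_\ell^a/2$, and it annihilates $V_\ell(a,\omega)$. Put $g^a=\bigotimes_\ell g_\ell^a$ and
\[
 B=p_\omega-\int_Kg^a\,\mu_x(da).
\]
Now take $\omega\in\mathcal N$ with $|\theta-\theta_0|<\delta$ such that $p_\omega$ annihilates $\cD(\omega)$. If $\theta\in\Theta_D$, the last condition holds for almost every $x$. Each $g^a$ annihilates $\cI(a,\omega)\supseteq\cD(\omega)$. Hence $B$ annihilates $\cD(\omega)$. All these integrals exist, since $0\le\int_Kg^a\,d\mu_x\le(3/2)^Lp_\omega$.

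\medskip\noindent\emph{Step 4: distributing the discrepancy.}
For $a_j\in O_j\cap\supp\mu_x$, let $G^*=\sum_jQ^*(a_j)$ and
\[
 B_j=Q^*(a_j)\,\pi(G^*)B.
\]
For $\varphi\in\cH$, equations \eqref{eq:adjoint} and \eqref{eq:inverse} give
\[
 \int\varphi\,\Big(B-\sum_jB_j\Big)d\nu=\int\{\varphi-\pi(G)G\varphi\}\,B\,d\nu=0.
\]
Indicators of rectangles belong to $\cH$, so $B=\sum_jB_j$. Averaging over $\mathbf a$ yields the exact identity
\begin{equation}
 p_\omega=\int_Kg^a\,\tilde\mu_x(da)+\epsilon\sum_{j=1}^N\int\big(g^{a_j}+\epsilon^{-1}B_j\big)\,\mu_{x1}(da_1)\cdots\mu_{xN}(da_N).\label{eq:mixture}
\end{equation}
The first term is already a mixture of positive products that satisfy the restrictions. We show that $g^{a_j}+\epsilon^{-1}B_j$ is such a mixture too, with effect $a_j$.

\medskip\noindent\emph{Step 5: one block.}
Suppose $L=1$, and drop the block index. The constants in this step do not depend on $K$ or $\eta$. Let $\zeta=\sup_x\mu_x(K^c)$. The family $\{\mu_x\}$ is weakly compact, so $\zeta\to0$ as $K$ grows. We have
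\[
 B=B^{\mathrm{tail}}+\int_Ku^a\,\mu_x(da),\qquad B^{\mathrm{tail}}=\int_{K^c}f^a\,\mu_x(da).
\]
Here $0\le B^{\mathrm{tail}}\le p_\omega$ and $\int B^{\mathrm{tail}}d\nu\le\zeta$. The Cauchy--Schwarz inequality, Assumption~\ref{as:reg}(d), \eqref{eq:weights} and \eqref{eq:small} imply, for each $i\le N$,
\[
 \Big|\int m(z;a_i,\omega)B\,d\nu\Big|\le C(\zeta^{1/2}+\eta),
 \qquad\text{so}\qquad |\Pi^*(a_i)B|\le C(\zeta^{1/2}+\eta)M\chi.
\]
Also, $|h|\le M\chi$ implies $|\Pi^*(a_i)h|\le CM\chi$.

Substitute $Q^*(a_i)=I-\Pi^*(a_i)$ in the definition of $B_j$. The terms with no factor $\Pi^*$ sum to $\pi(N)B=B/N$. The others are bounded in number and have bounded coefficients. Thus
\[
 |B_j-B/N|\le C(\zeta^{1/2}+\eta)M\chi.
\]
Since $B\ge-\eta M\chi$ and $M\chi\le Cf^{a_j}$, it follows that
\[
 g^{a_j}+\epsilon^{-1}B_j\ge\{\tfrac12-C(\zeta^{1/2}+\eta)\}f^{a_j}.
\]
Choose $K$ large and $\eta$ small so that the right side is positive, and then choose $\delta$ as in Step 3. By \eqref{eq:adjoint}, this positive function annihilates $V(a_j,\omega)$.

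\medskip\noindent\emph{Step 6: several independent blocks.}
Suppose $L\ge2$. For a function on $\mathcal Z_\ell$, let $\|h\|_\ell=\sup|h|/\bar f_\ell$. Assumption~\ref{as:reg}(e) gives $C^{-1}\bar f_\ell\le f_\ell^a\le C\bar f_\ell$. Together with Assumption~\ref{as:reg}(d) and \eqref{eq:weights}, this shows that the operators $I-\Pi_\ell^*(a_i)$ are uniformly bounded in this norm. Because $K$ contains the support of $A$, telescoping gives
\[
 B=\sum_{\ell=1}^L\int g_1^a\otimes\cdots\otimes g_{\ell-1}^a\otimes u_\ell^a\otimes f_{\ell+1}^a\otimes\cdots\otimes f_L^a\ \mu_x(da).
\]
In each product, one factor has norm at most $C\eta$ and the others have norm at most $C$.

Expand $Q^*(a_j)\pi(G^*)$ into compositions of the operators $Q^*(a_i)$. The number and lengths of these compositions are bounded, and so are their coefficients. Each composition maps a product function to a product function. The last operator applied is $Q^*(a_j)$, so by \eqref{eq:adjoint} every factor of the result annihilates the corresponding $V_\ell(a_j,\omega)$. In each resulting product, multiply the small factor by $\eta^{1/L-1}$ and every other factor by $\eta^{1/L}$. After absorbing constants into one factor, we obtain
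\[
 \epsilon^{-1}B_j=\frac1{N_1}\sum_{i=1}^{N_1}\int\bigotimes_\ell h_\ell^{j,i,a}\ \mu_x(da),\qquad
 \|h_\ell^{j,i,a}\|_\ell\le C\eta^{1/L}.
\]
Here $N_1$ and $C$ do not depend on $\eta$, and $h_\ell^{j,i,a}$ annihilates $V_\ell(a_j,\omega)$.

Choose $\eta$ so small that $|h_\ell^{j,i,a}|\le f_\ell^{a_j}/4$, and then choose $\delta$ as in Step 3. By \eqref{eq:signs}, $g^{a_j}+\epsilon^{-1}B_j$ is the average over $(i,a,\sigma)$ of
\[
 \bigotimes_\ell\big(g_\ell^{a_j}+\sigma_\ell h_\ell^{j,i,a}\big).
\]
Every factor is at least $f_\ell^{a_j}/4>0$ and annihilates $V_\ell(a_j,\omega)$.

\medskip\noindent\emph{Step 7: assembling the structure.}
In either case, \eqref{eq:mixture} now expresses $p_\omega$ as an integral of products of positive integrable functions. The factors of each product satisfy the moment restrictions at one common value of the effect. Divide each factor by its integral, and move these integrals into the mixing measure. That measure is then a probability, because $p_\omega$ integrates to one. Let the type $\xi$ consist of the mixing indices, and let $A$ be the corresponding value of the effect.

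All the objects used are Borel in $\omega$ and in the mixing indices. They therefore define a conditional law of $(R(\theta),\xi)$ given $X=x$. Finitely many of the neighborhoods from Step 2 cover $\cX\times\{\theta_0\}$. Partition $\cX$ into Borel sets subordinate to them, and take $\delta$ small enough for all of them. For $\theta\in\Theta_D$ with $|\theta-\theta_0|<\delta$, combine the conditional laws with the observed law of $X$, and recover $Y$ from $R(\theta)$. The result satisfies Definition~\ref{def:sharp}.

Finally, if $\cD(x,\theta_0)=\{0\}$ for every $x$, Step 2 shows that $\cD(\omega)=\{0\}$ on each of these neighborhoods. Every $\theta\in\Theta$ with $|\theta-\theta_0|<\delta$ then belongs to $\Theta_D$, and hence to $\Theta_I$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Anselone and Korevaar(1964)]{AK}
Anselone, P.~M. and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. \emph{Proceedings of the American Mathematical Society}, 15, 747--752.

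\bibitem[Arellano and Bonhomme(2016)]{AB}
Arellano, M. and Bonhomme, S. (2016). Nonlinear panel data estimation via quantile regressions. \emph{Econometrics Journal}, 19, C61--C94.

\bibitem[Bonhomme(2012)]{B12}
Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80, 1337--1385.

\bibitem[Bonhomme et~al.(2026)]{BDG}
Bonhomme, S., Dano, K. and Graham, B.~S. (2026). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

\bibitem[Canay(2011)]{Can}
Canay, I.~A. (2011). A simple approach to quantile regression for panel data. \emph{Econometrics Journal}, 14, 368--386.

\bibitem[Chamberlain(1984)]{C84}
Chamberlain, G. (1984). Panel data. In \emph{Handbook of Econometrics}, volume 2, 1247--1318.

\bibitem[Chamberlain(1992)]{C92}
Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica}, 60, 567--596.

\bibitem[Chamberlain(2010)]{C10}
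Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica}, 78, 159--168.

\bibitem[Davezies et~al.(2023)]{DDM}
Davezies, L., D'Haultf{\oe}uille, X. and Mugnier, M. (2023). Fixed-effects binary choice models with three or more periods. \emph{Quantitative Economics}, 14, 1105--1132.

\bibitem[Dobronyi et~al.(2021)]{DGK}
Dobronyi, C., Gu, J. and Kim, K.~I. (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.

\bibitem[Johnson(2004)]{J04}
Johnson, E.~G. (2004). Identification in discrete choice models with fixed effects. Working paper, Bureau of Labor Statistics.

\bibitem[Kato et~al.(2012)]{KGM}
Kato, K., Galvao, A.~F. and Montes-Rojas, G.~V. (2012). Asymptotics for panel quantile regression models with individual effects. \emph{Journal of Econometrics}, 170, 76--91.

\bibitem[Khan and Tamer(2026a)]{KTa}
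Khan, S. and Tamer, E. (2026a). Identification in linear quantile panel models. arXiv:2609.10925.

\bibitem[Khan and Tamer(2026b)]{KTb}
Khan, S. and Tamer, E. (2026b). Stationary errors and quantile regression in short panels. arXiv:2608.08750.

\bibitem[Koenker(2004)]{K04}
Koenker, R. (2004). Quantile regression for longitudinal data. \emph{Journal of Multivariate Analysis}, 91, 74--89.

\bibitem[Lee(2026)]{L26}
Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

\bibitem[Manski(1987)]{M87}
Manski, C.~F. (1987). Semiparametric analysis of random effects linear models from binary panel data. \emph{Econometrica}, 55, 357--362.

\bibitem[Ponomareva(2011)]{P11}
Ponomareva, M. (2011). Identification in quantile regression panel data models with fixed effects and small $T$. Working paper, University of Western Ontario.

\bibitem[Rosen(2012)]{R12}
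Rosen, A.~M. (2012). Set identification via quantile restrictions in short panels. \emph{Journal of Econometrics}, 166, 127--137.

\bibitem[Wooldridge(1999)]{W99}
Wooldridge, J.~M. (1999). Distribution-free estimation of some nonlinear panel data models. \emph{Journal of Econometrics}, 90, 77--97.

\end{thebibliography}
\end{document}
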